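# The Price of Exact Orthogonality in Muon for Convolutional Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

For a matrix, Muon's polar direction is both the nearest orthogonal matrix and the steepest descent direction in the spectral norm. For a convolutional kernel with finite support, these two descriptions separate. We quantify the separation for two-dimensional stride-one layers. With at least eight channels, the nearest exactly orthogonal kernel on the stored support attains an absolute constant fraction of the optimal linear decrease under the convolution norm, for every momentum and kernel size. Our constant is small, and for square layers it cannot exceed $1/2$, even for $3\times3$ kernels. Our main result is a trade-off that is sharp up to logarithms. Orthogonal kernels of radius $R$ attain a fraction $1-\epsilon$ of the best decrease available to contractions of radius $N$ once $R/N\ge\epsilon^{-1}\operatorname{polylog}(1/\epsilon)$ and the width is at least a constant times $\epsilon^{-2}$. Square layers of any width need $R/N\ge\epsilon^{-1}-1$. Equivalently, we prove a Russo–Dye theorem with finite support and no additional channels.

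**Keywords:** Muon, Optimization, Orthogonal convolutions, Russo–Dye theorem, Fourier analysis.

## 1 Introduction

Muon replaces the momentum of a weight matrix by its polar factor (Jordan et al., 2024). The operation has two standard explanations. It returns the nearest orthogonal matrix, and it solves a linear problem over the spectral-norm ball (Bernstein and Newhouse, 2024; Pethick et al., 2025). The explanations agree because that ball is the convex hull of the orthogonal matrices.

Convolution breaks this agreement. Qing and Li (2026) identify the frequency-wise channel maps as the matrices on which Muon should act, and observe that polarizing all of them moves the update outside the stored support. Their optimizer, Muon-C, polarizes on a critical grid. It preserves the support, but its update need not be orthogonal between grid points, and its guaranteed fraction of the optimal decrease decays as $1/\log^2k$ for $k\times k$ kernels. Boissin et al. (2026) instead target the nearest exactly orthogonal kernel on the stored support. They note that the convex-hull argument fails and suggest that orthogonality overconstrains the update.

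These works leave a basic question open. Can an update be exactly orthogonal, finitely supported, and nearly as good as steepest descent? A parameter count is discouraging. For a large $k\times k$ kernel with $C$ input and output channels, orthogonality imposes about $2C^2k^2$ equations on $C^2k^2$ coefficients.

In this article, we show that the three requirements are compatible in wide layers, and we determine the support they require up to logarithms. The construction has three components. The first is a fixed-point completion, which places a small kernel inside an exactly orthogonal one. The second uses expanders to combine such completions into a rotation in any traceless direction, at a cost in support that is independent of width. The third writes a contraction approximately as the mean of random unitary functions, each reachable by logarithmically many rotations. The matching obstruction comes from the winding number of the determinant.

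Our contributions, all for stride-one layers, are threefold.

- We prove that $R/N=\widetilde\Theta(1/\epsilon)$ is necessary and sufficient for orthogonal updates of radius $R$ to attain a fraction $1-\epsilon$ of the decrease of every contraction of radius $N$. Sufficiency assumes width at least of order $\epsilon^{-2}$. Necessity holds for square layers of every width.
- We prove that, with at least eight channels, exact orthogonality costs only an absolute constant when the two supports coincide.
- We show that the cost is real at practical sizes. For one explicit $3\times3$ momentum on a square layer, every orthogonal update loses at least half of the optimal decrease, at every width.

Section 2 reviews related work, and Section 3 states the problem. Section 4 derives the obstruction. Section 5 gives the construction and its guarantees, and Section 6 discusses what remains open. The Appendix contains the proofs.

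## 2 Related Work

*Muon for convolution.* Qing and Li (2026) compare unfolded Muon and Muon-C with the continuous convolution-norm oracle. Boissin et al. (2026) define the convolutional polar factor and study a cropped Newton–Schulz iteration for it. We bound the gap between this factor and the oracle. We know of no earlier guarantee for it that is uniform in kernel size and width.

*Orthogonal convolutions.* Products of elementary one-dimensional factors give exactly orthogonal kernels, but the standard products are incomplete in two dimensions (Li et al., 2019; Su et al., 2022). Cayley transforms and exponentials generally have unbounded support (Trockman and Kolter, 2021; Singla and Feizi, 2021). Achour et al. (2022) study existence and stability. Our concern is the convex hull of all orthogonal kernels of a given shape.

*Averages of unitaries.* The unit ball of a unital complex $C^*$-algebra is the closed convex hull of its unitaries (Russo and Dye, 1966). Harris (1972) proves this by averaging a Möbius transformation over scalar phases. Those unitaries do not have finite support. We use the same transformation with a random orthogonal matrix in place of the phase, which makes the necessary determinant correction small.

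*Factorization and approximation.* Strictly positive multivariate trigonometric polynomials are sums of squares (Dritschel, 2004; Geronimo and Lai, 2006), with a number of terms that grows with the degree in these constructions. We need only a perturbative statement, proved by iteration in the spirit of Wilson (1969). Oswald and Shingel (2009) approximate unitary loops in one variable by products of polynomial factors, at fixed matrix size. Our successive correction follows the pattern of the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006).

## 3 Orthogonalization as a Convolution-Norm Oracle

A *kernel* is a finitely supported family of real matrices $U_v$, $v\in\mathbb Z^2$. We identify it with its transfer function
$$U(\theta)=\sum_vU_ve^{\mathrm i\langle v,\theta\rangle},\qquad\theta\in\mathbb T^2.$$
Products and adjoints are pointwise, and integrals use normalized measure. Every kernel is *conjugate symmetric*, meaning $U(-\theta)=\overline{U(\theta)}$. For kernels and other bounded matrix functions, write
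$$\|U\|=\sup_\theta\|U(\theta)\|_{\rm op}.$$
For a kernel, this is the operator norm of convolution on the infinite lattice. Let $\langle M,U\rangle=\sum_v\operatorname{tr}(M_v^\top U_v)$, and let $\|\cdot\|_1$ and $\|\cdot\|_F$ be the nuclear and Frobenius norms of a matrix.

A kernel has *radius* $R$ if it is supported in $[-R,R]^2$. A *box of size* $(N_1,N_2)$ is a translate of $\{0,\dots,N_1\}\times\{0,\dots,N_2\}$. A kernel is *orthogonal* if $U^*U=I$ or $UU^*=I$, according to its shape. The letter $A$ and the notation $O(\cdot)$ denote absolute constants, which may change between occurrences.

For $C\times C$ kernels, let $\mathcal B_N$ be the set of kernels of radius $N$ and norm at most one. Let $\mathcal O_R$ be the compact, symmetric set of orthogonal kernels of radius $R$. Every $U\in\mathcal O_R$ has $\langle U,U\rangle=C$. The nearest orthogonal kernel to a momentum $M$ of radius $R$ is therefore
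$$\operatorname{ConvPF}(M)\in\arg\max_{U\in\mathcal O_R}\langle M,U\rangle,$$
and the update is its negative (Boissin et al., 2026). For integers $1\le N\le R$, define
$$\gamma_C(N,R)=\max\{\gamma\ge0:\ \gamma\mathcal B_N\subseteq\operatorname{conv}\mathcal O_R\}.$$
By separation of convex sets, this is the largest $\gamma$ such that
$$\langle M,\operatorname{ConvPF}(M)\rangle\ \ge\ \gamma\max_{P\in\mathcal B_N}\langle M,P\rangle\quad\text{for every }M\text{ of radius }R.\tag{1}$$
When $N=R$, the comparator is the continuous oracle of Qing and Li (2026). When $N<R$, it is that oracle restricted to a central window of the stored kernel.

## 4 From Winding Numbers to Lost Descent

The determinant of a square orthogonal kernel is a unit in the ring of Laurent polynomials, and hence a monomial. Its winding number in $\theta_1$ is therefore the same for every $\theta_2$. A contraction has no such constraint. The kernel
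$$P(\theta)=\bigl(\cos N\theta_1+\mathrm i\sin N\theta_1\cos\theta_2\bigr)I\ \in\mathcal B_N\tag{2}$$
shifts every channel forward when $\theta_2=0$ and backward when $\theta_2=\pi$. An orthogonal kernel cannot do both.

**Proposition 1 (Winding obstruction).** *Let $C\ge1$ and $1\le N\le R$. Define*
$$M_v=\tfrac12\bigl[(R+v_1)+(-1)^{v_2}(R-v_1)\bigr]I_C,\qquad v\in[-R,R]^2.$$
*Then $\langle M,U\rangle\le RC$ for every $U\in\mathcal O_R$, whereas the kernel (2) has $\langle M,P\rangle=(R+N)C$. Consequently,*
$$\gamma_C(N,R)\le\frac{R}{R+N}.$$

For $N=R=1$, this momentum is the spatial pattern
$$\begin{pmatrix}-1&1&-1\\0&1&0\\1&1&1\end{pmatrix}$$
times the channel identity. Orthogonal kernels attain at most $C$, and the oracle attains at least $2C$. Unfolded Muon returns a multiple of $M$, and $\|M\|^2=52/3$. After rescaling to unit convolution norm, it attains $7\sqrt{3/52}\,C\approx1.68\,C$. Exact orthogonalization can thus be worse than unfolding at every width.

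Any uniform positive result also needs an assumption on width. For $C=1$, the orthogonal kernels are signed monomials, whose convex hull is the coefficient $\ell_1$ ball. Products of Rudin–Shapiro polynomials then give $\gamma_1(N,R)=O(1/N)$.

## 5 Exactly Orthogonal Updates with Finite Support

We first obtain a constant guarantee on the stored support. We then build general rotations, use them to follow a random unitary path, and match Proposition 1 up to logarithms.

### 5.1 Orthogonality on the Stored Support

Our basic tool appends five blocks to a small kernel so that its columns become orthonormal.

**Lemma 2 (Completion).** *There is a fixed unit vector $a\in\mathbb R^5$ with the following property. Let $Y$ be a $p\times m$ kernel supported in a box of size $(N_1,N_2)$, with $\|Y\|\le1/15$. Then there is a $5m\times m$ kernel $Q$ with*
$$Y^*Y+Q^*Q=I,\qquad\|Q-a\otimes I_m\|\le15\|Y\|^2.$$
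*Each of its five blocks is supported in a box of size $(N_1,N_2)$ that contains the origin.*

Applying the lemma to a random piece of a contraction, and then using a dilation of the type introduced by Halmos (1950), gives the following result.

**Theorem 3 (Constant price on the stored support).** *Let $\max\{C_{\rm out},C_{\rm in}\}\ge8$ and $k_h,k_w\ge1$. For every $C_{\rm out}\times C_{\rm in}\times k_h\times k_w$ kernel $P$ with $\|P\|\le1$, the kernel $P/7200$ is a convex combination of orthogonal kernels with the same channel counts and the same $k_h\times k_w$ support.*

The content of the theorem is its independence of all four dimensions. For small kernels, treating each spatial offset separately gives the better constant $1/(k_hk_w)$.

### 5.2 Exact Rotations and Random Unitary Paths

Losing only a fraction $\epsilon$ requires moving almost all channels at once. We do this by composing small rotations.

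**Lemma 4 (Exact small rotations).** *There is an absolute $\delta_1>0$ with the following property. Let $C\ge8$, and let $H$ be a $C\times C$ kernel of radius $N\ge1$ with $H^*=-H$, $\operatorname{tr}H\equiv0$, and $\|H\|\le\delta_1$. Then there is an orthogonal kernel $\operatorname{Rot}(H)$ of radius $AN$ and determinant one such that*
$$\|\operatorname{Rot}(H)-I-H\|\le A\|H\|^2.$$

Lemma 2 supplies rotations between two fixed channel subspaces. The difficulty is to express $H(\theta)$ at all frequencies through a bounded number of such pairs, with bounded operator norms. An expander provides the pairs. Because the error in Lemma 4 is quadratic, repeated correction converges quickly.

**Lemma 5 (Approximation by orthogonal kernels).** *There is an absolute $\delta_0\in(0,1/4)$ with the following property. Let $C\ge8$, and let $F:\mathbb T^2\to SU(C)$ be continuous and conjugate symmetric, with $\|F-I\|\le\delta_0$. Suppose that $F$ is within $\eta\in(0,\delta_0^2]$ of a kernel of radius $N\ge1$. Then $F$ is within $\sqrt\eta$ of an orthogonal kernel of radius $N\log^A(1/\eta)$.*

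It remains to choose the unitary functions to approximate. For $P\in\mathcal B_N$, $O\in SO(C)$, and $0\le s<1$, set
$$\begin{aligned}V_s&=sP+(I-s^2PP^*)^{1/2}\,O\,(I+sP^*O)^{-1}(I-s^2P^*P)^{1/2},\\ \psi_s&=\tfrac2C\operatorname{Im}\operatorname{tr}\log(I+sP^*O),\qquad W_s=e^{\mathrm i\psi_s}V_s.\end{aligned}\tag{3}$$
Here $V_s$ is the Möbius transformation used by Harris (1972), and the phase $\psi_s$ corrects its determinant.

**Lemma 6 (Random unitary path).** *Let $0<\epsilon\le1/4$, $C\ge\epsilon^{-2}$, and $0\le s\le1-\epsilon$. The function $W_s$ is continuous, conjugate symmetric, and $SU(C)$-valued, and $W_0=O$. Moreover:*

*(a) $\|\partial_sW_s\|\le4/(1-s^2)$.*

*(b) For $0<\eta\le\epsilon$, the function $W_s$ is within $\eta$ of a kernel of radius $AN\epsilon^{-1}\log^2(1/\eta)$.*

*(c) If $O$ is Haar distributed on $SO(C)$, then $\|\mathbb EW_{1-\epsilon}-P\|\le A\epsilon$.*

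### 5.3 The Trade-off between Support and Descent

The path has logarithmic length, so Lemma 5 can follow it in logarithmically many steps. Theorem 3 then removes the remaining error exactly.

**Theorem 7 (Finite-support Russo–Dye theorem).** *There is an absolute constant $A$ such that the following holds for all $0<\epsilon\le1/4$ and $1\le N\le R$.*

*(a) If $C\ge A\epsilon^{-2}$ and $R/N\ge A\epsilon^{-1}\log^A(1/\epsilon)$, then*
$$(1-\epsilon)\mathcal B_N\subseteq\operatorname{conv}\mathcal O_R.$$

*(b) For every $C$, this inclusion fails if $R/N<\epsilon^{-1}-1$.*

Part (a) also holds for rectangular layers with $C=\max\{C_{\rm out},C_{\rm in}\}$, by padding with zeros and then deleting the added rows or columns.

**Corollary 8 (Oracle guarantees).** *Let $M$ be a $C\times C$ momentum of radius $R$.*

*(a) Inequality (1) holds with $\gamma=1/7200$ when $C\ge8$, and with $\gamma=1-\epsilon$ under the conditions of Theorem 7(a).*

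*(b) Let $0<\epsilon\le1/4$. If $M$ has radius $N\ge1$, $C\ge A\epsilon^{-2}$, and $R/N\ge A\epsilon^{-3/2}\log^A(1/\epsilon)$, then*
$$\langle M,\operatorname{ConvPF}(M)\rangle\ge(1-\epsilon)\int\|M(\theta)\|_1\,d\theta.$$

The integral is the value attained by polarizing every frequency with no support constraint. Part (b) says that this ideal update can be localized at the scale of the momentum while remaining exactly orthogonal. It needs no lower bound on the singular values of $M(\theta)$.

| Update | Always an orthogonal operator | Guaranteed fraction of the oracle |
|---|---|---|
| Unfolded Muon, rescaled | No | $1/k$ |
| Muon-C, rescaled | No | Of order $1/\log^2k$ |
| Convolutional polar factor | Yes | At least $1/7200$, at most $1/2$ |

*Table 1: Guarantees on the same $k\times k$ support, for odd $k\ge3$ and square layers with $C\ge8$. The first two rows follow from Qing and Li (2026).*

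## 6 Discussion

For wide convolutional layers, orthogonalization and steepest descent agree up to a constant on the stored support. They agree up to a loss of order $N/R$, apart from logarithms and a term that vanishes with width, when the comparator uses a smaller window. The winding number of the determinant therefore accounts for the order of the loss, even though the orthogonality equations are overdetermined.

Several questions remain. We have not determined the best constant on the stored support, whether the logarithms are needed, or the smallest sufficient width. Strided layers are not covered. Our guarantees concern one linearized step and the global maximizer $\operatorname{ConvPF}(M)$. They do not show that a cropped Newton–Schulz iteration finds this maximizer, or that exact orthogonality improves training.

## Appendix A. Proofs

We use the Bernstein inequality and the standard properties of Fejér and Jackson kernels (Zygmund, 2002). The Fejér kernel $\Phi_h$ has Fourier coefficients $(1-|u|/h)_+$. It is nonnegative and has mean one.

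**Proof (Proposition 1).** Let $U\in\mathcal O_R$, and put $f=\operatorname{tr}U/C$ and $G=-\mathrm iU^*\partial_1U$. The function $G$ is Hermitian, and Bernstein's inequality gives $\|G\|\le R$. Since $\det U$ is a monomial, $\tau=\operatorname{tr}G/C$ is constant. From $\partial_1U=\mathrm iUG$,
$$\tau-\operatorname{Im}\partial_1f=\frac1C\operatorname{tr}\Bigl[\Bigl(I-\frac{U+U^*}2\Bigr)G\Bigr].$$
The matrix in parentheses is positive semidefinite, so
$$|\tau-\operatorname{Im}\partial_1f|\le R(1-\operatorname{Re}f).$$
Apply this at $(0,0)$ and $(0,\pi)$, where $f$ is real, and eliminate $\tau$:
$$R\bigl(f(0,0)+f(0,\pi)\bigr)+\operatorname{Im}\partial_1f(0,0)-\operatorname{Im}\partial_1f(0,\pi)\le2R.$$
For any kernel $U$ of radius $R$, the left side equals $2\langle M,U\rangle/C$. For the kernel (2), both values of $f$ are one and the derivatives are $\pm\mathrm iN$, so the left side is $2R+2N$. ∎

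*Coefficient masks.* For an integer $N\ge0$, let $h=\lfloor N/2\rfloor+1$ and define
$$\chi_0(u)=(1-|u|/h)_+,\qquad\chi_{\pm1}(u)=\chi_0(u\mp h)+\chi_0(u\mp2h).$$
These three functions sum to one for $|u|\le2h$, and $2h\ge N+1$. On the integers, $\chi_{-1}$, $\chi_0$, and $\chi_1$ vanish outside $u<0$, $|u|\le N/2$, and $u>0$, respectively.

Multiplying coefficients by $\chi_0$ is convolution with $\Phi_h$ and has norm at most one. Multiplying by $\chi_{\pm1}$ has norm at most
$$\int\Phi_h(t)|1+e^{\mathrm iht}|\,dt\le\Bigl(\int\Phi_h(t)(2+2\cos ht)\,dt\Bigr)^{1/2}=\sqrt2.$$

Given $(N_1,N_2)$ and $\sigma\in\{-1,0,1\}^2$, let $(T_\sigma Z)_v=\chi_{\sigma_1}(v_1)\chi_{\sigma_2}(v_2)Z_v$, using $N_j$ on axis $j$. Then $(T_\sigma Z)^*=T_{-\sigma}Z^*$, and
$$\|T_\sigma Z\|\le\lambda_\sigma\|Z\|,\qquad\lambda_\sigma=2^{(|\sigma_1|+|\sigma_2|)/2},\qquad\lambda:=\sum_\sigma\lambda_\sigma=(1+2\sqrt2)^2<15.\tag{4}$$

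**Proof (Lemma 2).** Let $\Sigma=\{(0,0),(1,0),(0,1),(1,1),(1,-1)\}$. Put $w_{(0,0)}=1/2$ and $w_\sigma=1$ otherwise, so that $\sum_\Sigma w_\sigma\lambda_\sigma=\lambda/2$. Define the unit vector $a$ by $a_\sigma=(2w_\sigma\lambda_\sigma/\lambda)^{1/2}$.

Let $\mathcal H$ be the space of $m\times m$ kernels $Z=Z^*$ supported in $[-N_1,N_1]\times[-N_2,N_2]$. For $Z\in\mathcal H$, let $X(Z)$ stack the five blocks $w_\sigma T_\sigma Z/a_\sigma$. By (4), $\|X(Z)\|\le\frac\lambda2\|Z\|$. Each block is supported in a box of size $(N_1,N_2)$ containing the origin, so $X(Z)^*X(Z)\in\mathcal H$. Since the nine masks sum to one, $Q=a\otimes I+X(Z)$ satisfies
$$Q^*Q=I+Z+X(Z)^*X(Z).$$

Put $y=\|Y\|$, and consider the map $Z\mapsto-Y^*Y-X(Z)^*X(Z)$ on the ball $\|Z\|\le2y^2$ in $\mathcal H$. Its values have norm at most $y^2+\lambda^2y^4\le2y^2$, and its Lipschitz constant is at most $\lambda^2y^2<1$. At its fixed point, $Y^*Y+Q^*Q=I$ and $\|X(Z)\|\le\lambda y^2$. ∎

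**Proof (Theorem 3).** Padding with zeros and deleting the added rows or columns reduces the claim to $C\times C$ kernels with $C\ge8$. Translate the support to
$$\Omega=[-N_1,N_1']\times[-N_2,N_2'],\qquad N_j'\in\{N_j,N_j+1\}.$$
Then $P=\sum_\sigma T_\sigma P$, and each term is supported in a box $\Omega_\sigma\subseteq\Omega$ of size $(N_1,N_2)$.

Let $m=\lfloor C/8\rfloor$ and $p=C-6m$. Since $m/C\in[1/24,1/8]$, we have $pm/C^2\ge1/32$. Draw $\sigma$ with probability $\lambda_\sigma/\lambda$, and independently draw uniform sets of $p$ rows and $m$ columns. Let $Y$ be the corresponding submatrix of $T_\sigma P/(15\lambda_\sigma)$.

Apply Lemma 2 to $Y$. Translate each block of $Q$ into $\Omega_\sigma$, which leaves $Q^*Q$ unchanged. Stacking $Y$ above these blocks gives a $(p+5m)\times m$ kernel $K$ supported in $\Omega_\sigma$, with $K^*K=I$. Let $K'$ be a translate of $K^*$ supported in $\Omega_\sigma$, and set
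$$U=\begin{pmatrix}K&I-KK^*\\0&K'\end{pmatrix}.$$
This kernel is $C\times C$. It is orthogonal because $KK^*$ is a projection and $K'^*K'=KK^*$. It is supported in $\Omega$ because $\Omega_\sigma-\Omega_\sigma\subseteq\Omega$. Its upper-left $p\times m$ block is $Y$.

Multiply the last $C-p$ rows by one random sign and the last $C-m$ columns by an independent random sign. Then permute rows and columns to return $Y$ to its original position. The result is orthogonal, and all entries outside $Y$ have conditional mean zero. Its expectation is
$$\frac{pm}{C^2}\cdot\frac{P}{15\lambda}.$$
The scalar factor is at least $1/7200$, and the convex hull contains zero. ∎

*An expander decomposition.* We use the following theorem of Kassabov (2007). The symmetric groups have generating sets of bounded size whose Cayley graphs are uniform expanders. Equivalently, there is an absolute $\kappa>0$ such that, in every unitary representation without nonzero invariant vectors, each vector $\xi$ is moved by at least $\kappa\|\xi\|$ by some generator. Every permutation is a product of two involutions, so after halving $\kappa$ we may assume that the generators are involutions.

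We also use two matrix inequalities:
$$\bigl\||X|-|Y|\bigr\|_1^2\le2\|X+Y\|_1\|X-Y\|_1,\qquad\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1.\tag{5}$$
The first holds for all square matrices (Bhatia, 1997, Section X.2). The second holds for $X,Y\succeq0$ (Powers and Størmer, 1970). Passing from Cayley graphs to matrices by conjugation is an idea used by Harrow (2008). Transferring expansion between Schatten norms appears in Escudero Gutiérrez and Muguruza (2024). We prove the form we need.

**Lemma 9.** *For every $C\ge2$, there are at most $A$ real symmetric orthogonal matrices $S_j$ such that every traceless skew-Hermitian $H\in\mathbb C^{C\times C}$ can be written as*
$$H=\sum_j(X_j-S_jX_jS_j),\qquad X_j^*=-X_j,\quad\|X_j\|\le A\|H\|.$$

**Proof.** Let $S_j$ represent the generators of the symmetric group on $C+1$ letters, acting on real vectors with sum zero. This representation is irreducible over $\mathbb C$. By Schur's lemma, conjugation has no nonzero traceless invariant matrix. Hence, for every matrix $\xi$,
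$$\max_j\|\xi-S_j\xi S_j\|_F\ge\kappa\bigl\|\xi-\tfrac{\operatorname{tr}\xi}CI\bigr\|_F.\tag{6}$$

We claim that every Hermitian $\rho$ satisfies
$$\min_{t\in\mathbb R}\|\rho-tI\|_1\le A\sum_j\|\rho-S_j\rho S_j\|_1.\tag{7}$$
Assume that $\rho$ is not scalar. Subtract a median eigenvalue, rescale, and change sign if necessary. Then $\|\rho\|_1=1$, and the positive part $\rho_+$ has trace at least $1/2$ and rank at most $C/2$. For $\xi=\rho_+^{1/2}$, Cauchy–Schwarz gives $(\operatorname{tr}\xi)^2/C\le\|\xi\|_F^2/2$. The right side of (6) is therefore at least $\kappa/2$.

Put $\delta=\max_j\|\rho-S_j\rho S_j\|_1$. By (5) and $\rho_+=(|\rho|+\rho)/2$,
$$\kappa^2/4\le\max_j\|\rho_+-S_j\rho_+S_j\|_1\le\sqrt\delta+\delta/2.$$
Thus $\delta$ is bounded below by an absolute constant, which proves (7).

The sum in (7) is the support function of the compact convex set
$$\Bigl\{\sum_j(X_j-S_jX_jS_j):\ X_j=X_j^*,\ \|X_j\|\le1\Bigr\}.$$
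A traceless Hermitian contraction $H$ satisfies $\operatorname{tr}(\rho H)\le\min_t\|\rho-tI\|_1$. By separation, it lies in $A$ times this set. Multiplying by $\mathrm i$ gives the lemma. ∎

**Proof (Lemma 4).** We first extend Lemma 9 to kernels. Let
$$\mathcal V(\theta)=\prod_{j=1}^2(2\Phi_{2N}-\Phi_N)(\theta_j).$$
It has radius $2N$, and its coefficients equal one on $[-N,N]^2$. Averaging over the uniform $4N\times4N$ grid integrates polynomials of radius less than $4N$ exactly. Hence
$$H(\theta)=\operatorname{avg}_\phi\mathcal V(\theta-\phi)H(\phi),\qquad\operatorname{avg}_\phi|\mathcal V(\theta-\phi)|\le9.$$
Decompose each $H(\phi)$ by Lemma 9, with matrices $X_{j,\phi}$, and put $X_j(\theta)=\operatorname{avg}_\phi\mathcal V(\theta-\phi)X_{j,\phi}$. Replace $X_j(\theta)$ by $\frac12(X_j(\theta)+\overline{X_j(-\theta)})$ to make its coefficients real. Since the $S_j$ are real, we obtain skew-Hermitian kernels of radius $2N$ with
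$$H=\sum_j(X_j-S_jX_jS_j),\qquad\|X_j\|\le A\|H\|.$$

Split both eigenspaces of each $S_j$ into a bounded number of orthogonal real subspaces of dimension at most $C/6$. This writes $H$ as a sum of boundedly many terms
$$2\bigl(E_+YE_-^\top-E_-Y^*E_+^\top\bigr).\tag{8}$$
Here $E_+\in\mathbb R^{C\times p}$ and $E_-\in\mathbb R^{C\times m}$ have orthonormal columns in the two eigenspaces of $S_j$, and $Y=E_+^\top X_jE_-$.

For sufficiently small $\delta_1$, Lemma 2 applies to $Y$ and gives a kernel $Q$ of radius $4N$. Since $p+5m\le C$, there is $E_0\in\mathbb R^{C\times5m}$ with orthonormal columns such that $E_+^\top E_0=0$ and $E_0(a\otimes I)=E_-$. The kernel $K=E_+Y+E_0Q$ then satisfies
$$K^*K=I,\qquad K=E_-+E_+Y+O(\|Y\|^2).$$
The product of reflections $(I-2KK^*)(I-2E_-E_-^\top)$ is orthogonal and has radius $8N$. Its determinant is $(-1)^{2m}=1$. Expanding it gives $I$ plus the term (8), with error $O(\|Y\|^2)$. Let $\operatorname{Rot}(H)$ be the product of these boundedly many kernels. ∎

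**Proof (Lemma 5).** Let $\widetilde F$ be the approximating kernel, and define
$$\Pi X=\tfrac12(X-X^*)-\tfrac1{2C}\operatorname{tr}(X-X^*)\,I.$$
This real-linear map has norm at most two and preserves the radius of a kernel. It annihilates $I$ and fixes traceless skew-Hermitian functions. Starting from $U_0=I$, set
$$d_j=\|F-U_j\|,\qquad H_j=\Pi(U_j^*\widetilde F),\qquad U_{j+1}=U_j\operatorname{Rot}(H_j),$$
and stop as soon as $d_j\le\sqrt\eta$.

Suppose that $\sqrt\eta<d_j\le\delta_0$. The principal logarithm $G=\log(U_j^*F)$ is continuous and skew-Hermitian, and $\|U_j^*F-I-G\|\le Ad_j^2$. Since $\det(U_j^*F)=1$, the function $\operatorname{tr}G$ takes values in $2\pi\mathrm i\mathbb Z$ and is therefore constant. The matrix $G(0)$ is real, so this constant is zero. Consequently,
$$\|H_j-G\|=\|\Pi(U_j^*\widetilde F-I-G)\|\le2\eta+Ad_j^2\le Ad_j^2.$$
In particular $\|H_j\|\le Ad_j$, so Lemma 4 applies if $\delta_0$ is small. It gives
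$$d_{j+1}=\|U_j^*F-\operatorname{Rot}(H_j)\|\le A_1d_j^2$$
for an absolute $A_1\ge1$.

Choose $\delta_0\le1/(2A_1)$. By induction, $d_j\le\delta_0$ and $A_1d_j\le2^{-2^j}$. The process stops within $\lceil\log_2\log_2(1/\eta)\rceil$ steps. The radii $R_j$ of the $U_j$ satisfy $R_{j+1}+N\le(1+A)(R_j+N)$, so the final radius is at most $N\log^A(1/\eta)$. ∎

**Proof (Lemma 6).** Work at a fixed frequency, and put
$$D=(I-s^2P^*P)^{1/2},\quad D_*=(I-s^2PP^*)^{1/2},\quad X=D_*^{-1}(O+sP),\quad Y=D^{-1}(I+sP^*O).$$
The identities $PD=D_*P$ and $O+sP=sP(I+sP^*O)+D_*^2O$ give $V_s=XY^{-1}$. With $\Gamma=PD^{-2}$, differentiation in $s$ gives $\dot X=\Gamma Y$ and $\dot Y=\Gamma^*X$. Thus $X^*X-Y^*Y$ is constant in $s$, and it vanishes at $s=0$. It follows that $V_s$ is unitary and
$$\dot V_s=\Gamma-V_s\Gamma^*V_s,\qquad\|\dot V_s\|\le\frac2{1-s^2}.$$
Since $\det O=1$ and $\det D=\det D_*$,
$$\det V_s=\frac{\overline{\det(I+sP^*O)}}{\det(I+sP^*O)}=e^{-\mathrm iC\psi_s}.$$
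Hence $\det W_s=1$ and $|\dot\psi_s|=|\operatorname{tr}(V_s^*\dot V_s)|/C\le\|\dot V_s\|$. This proves (a). Continuity, conjugate symmetry, and $W_0=O$ follow from (3).

For (b), expand the square roots, the inverse, and the logarithm in (3) as power series. In each series, the term of order $n$ has radius at most $2nN$ and norm at most $s^n$. Each series has norm at most $1/\epsilon$. Truncating after $A\epsilon^{-1}\log(1/\eta)$ terms therefore gives kernels within $\eta/10$ of $V_s$ and of $\mathrm i\psi_s$, the second with purely imaginary values. The eigenvalues of $I+sP^*O$ have positive real part, so $|\psi_s|\le\pi$. A Taylor polynomial of the exponential of degree $A\log(1/\eta)$ now gives a kernel within $\eta/5$ of $e^{\mathrm i\psi_s}$. Multiplying the approximations proves (b).

For (c), let $s=1-\epsilon$ and $B=sP(\theta)^*$, and let $x$ be uniform on the real unit sphere. We first show that, for $1\le n<C$,
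$$\mathbb E\operatorname{tr}(BO)^n=\begin{cases}\mathbb E(x^\top BB^\top x)^{n/2},&n\text{ even},\\0,&n\text{ odd}.\end{cases}\tag{9}$$
A monomial of degree less than $C$ omits some column of $O$. Changing the sign of that column shows that its means over $SO(C)$ and over the full orthogonal group agree. We may therefore average over the full group, where the odd case follows from $O\mapsto-O$.

For even $n$, we use two classical facts (Macdonald, 1995, Chapters I and VII). First, $\operatorname{tr}X^n$ is the alternating sum of the characters of the polynomial representations of $GL(C)$ with shapes $(n-j,1^j)$, $0\le j<n$. Second, such an irreducible representation has a nonzero vector fixed by the orthogonal group only if all its row lengths are even.

Haar averaging projects onto the fixed vectors, so only the shape $(n)$ contributes. This representation acts on homogeneous polynomials by $f(x)\mapsto f(B^\top x)$. The projection sends $f$ to its spherical mean times $(x^\top x)^{n/2}$. The trace of their composition is (9).

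Differentiating (9) in $B$ gives, for even $n<C$,
$$\mathbb E\,O(BO)^{n-1}=B^\top\,\mathbb E\bigl[(x^\top BB^\top x)^{n/2-1}xx^\top\bigr],$$
and zero for odd $n<C$. For complex unit vectors $u,v$, we have $\mathbb E|u^*x||x^\top v|\le1/C$. This matrix therefore has norm at most $s^{n-1}/C$. Summing the Neumann series in (3), and bounding the terms with $n\ge C$ trivially, we get
$$\|\mathbb EV_s-sP\|\le\frac1{C\epsilon}+\frac{s^{C-1}}\epsilon\le A\epsilon,$$
because $C\ge\epsilon^{-2}$. Applying (9) to the logarithmic series likewise gives $|\mathbb E\psi_s|\le A\epsilon$.

Finally, $|\operatorname{tr}(BO)^n-\operatorname{tr}(BO')^n|\le ns^n\sqrt C\,\|O-O'\|_F$, so $\psi_s$ is $2/(\epsilon\sqrt C)$-Lipschitz in $O$. A real function $f$ on $SO(C)$ that is $\ell$-Lipschitz in the Frobenius norm satisfies $\mathbb E|f-\mathbb Ef|\le A\ell/\sqrt C$ (Meckes, 2019, Chapter 5). Hence $\mathbb E|\psi_s|\le A\epsilon$. All these bounds are uniform in $\theta$. Together with $\|W_s(\theta)-V_s(\theta)\|_{\rm op}\le|\psi_s(\theta)|$ and $\|P-sP\|\le\epsilon$, they prove (c). ∎

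**Proof (Theorem 7).** Part (b) follows from Proposition 1.

For part (a), let $C\ge\epsilon^{-2}$, and fix $P\in\mathcal B_N$ and $O\in SO(C)$. By Lemma 6(a), the path $W_s$, $0\le s\le1-\epsilon$, has length at most $2\log(2/\epsilon)$. Choose $0=s_0<\dots<s_J=1-\epsilon$, with $J\le A\log(1/\epsilon)$, so that every $F_j=W_{s_{j-1}}^*W_{s_j}$ satisfies $\|F_j-I\|\le\delta_0$.

Put $\eta=\min\{\delta_0^2,(\epsilon/J)^2\}$. Apply Lemma 6(b) with accuracy $\eta/3$ to both factors of $F_j$. This places $F_j$ within $\eta$ of a kernel of radius $AN\epsilon^{-1}\log^2(1/\epsilon)$. Lemma 5 then gives an orthogonal kernel $U_j$ within $\epsilon/J$ of $F_j$. Since all factors are unitary,
$$\|OU_1\cdots U_J-W_{1-\epsilon}\|\le\epsilon.$$
The product belongs to $\mathcal O_R$ whenever $R\ge AN\epsilon^{-1}\log^A(1/\epsilon)$.

Thus $W_{1-\epsilon}$ is within $\epsilon$ of $\operatorname{conv}\mathcal O_R$ for every $O$. Distance to a convex set is a convex function, so the same holds for $\mathbb EW_{1-\epsilon}$. By Lemma 6(c),
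$$P=K+\Delta,\qquad K\in\operatorname{conv}\mathcal O_R,\qquad\|\Delta\|\le A\epsilon.$$
The remainder $\Delta$ is a kernel of radius $R$. Theorem 3 places it in $7200A\epsilon\cdot\operatorname{conv}\mathcal O_R$. Therefore $P\in(1+A_2\epsilon)\operatorname{conv}\mathcal O_R$ for an absolute $A_2\ge1$. Replacing $\epsilon$ by $\epsilon/A_2$ proves (a). ∎

**Proof (Corollary 8).** Part (a) is the dual form (1) of Theorems 3 and 7.

For part (b), let $\mathcal J$ be a Jackson kernel of degree at most $N'$. It is even and nonnegative, has mean one, and has second moment at most $A/N'^2$. Taylor's formula and Bernstein's inequality in $L^1$, applied on each axis, give
$$\int\|M-(\mathcal J\otimes\mathcal J)*M\|_1\le A(N/N')^2\int\|M\|_1.$$
The pointwise partial polar factor of $M$ is measurable and conjugate symmetric, with norm at most one. Hence $P=(\mathcal J\otimes\mathcal J)*\operatorname{polar}(M)$ belongs to $\mathcal B_{N'}$. By Parseval's identity,
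$$\langle M,P\rangle\ge\bigl(1-A(N/N')^2\bigr)\int\|M\|_1.$$
Take $N'=\lceil AN\epsilon^{-1/2}\rceil$, so that the factor is at least $1-\epsilon/2$, and apply part (a) with $N'$ and $\epsilon/2$. ∎
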